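\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{restated}[1]{\par\medskip\noindent\textbf{#1.}\itshape\ }{\par\medskip}
\DeclareMathOperator{\cost}{cost}

\title{A Short Proof of the Distortion Bound for\\ Approval Voting with a Common Radius}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study Approval Voting in elections where the voters and the candidates lie in a metric space, and each voter approves exactly the candidates within a radius common to all voters. Pierczy\'nski and Skowron proved that if a fraction $p\in(0;1)$ of the voters approve the optimal candidate, then the distortion is at most $\max\{\frac{1-p}{p},3,\frac{2-p}{1-p}\}$. We give a short proof of this theorem, in which all three bounds are read off from the same two linear inequalities. The argument also shows that, if empty approval sets are allowed, each instance has a common radius for which the distortion is at most~$3$. The previous bound was $\frac{11}{3}$.
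\end{abstract}

\section{Introduction}

In an approval election each \emph{voter} names the \emph{candidates} that she finds acceptable, and \emph{Approval Voting} (AV) elects a candidate who is named most often. One way to judge the outcome is to place the voters and the candidates in a metric space, and to call a candidate optimal if he minimizes the total distance to the voters. The \emph{distortion}~\cite{PR06,ABEPS18} is the factor by which the total distance of the winner exceeds this minimum.

Pierczy\'nski and Skowron~\cite{PS19} applied this measure to AV. Their main theorem about it (Theorem~3.4 in~\cite{PS19}) assumes that all the voters use the same approval radius $r$, and bounds the distortion in terms of the fraction $p$ of the voters who approve the optimal candidate. The bound equals $3$ for $p\in[\frac14;\frac12]$, and grows to infinity as $p$ approaches $0$ or $1$. Their proof compares the distance between the winner and the optimal candidate with $r$ and $2r$, and treats the three resulting cases separately. In two of them it splits the electorate according to which of the two candidates is approved, and transforms a ratio of sums with the help of a lemma on fractions. The middle case alone takes about twenty steps.

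Our main contribution is a short proof of the full theorem, given in Appendix~\ref{app:main}. The idea is to look at a single voter: the supporter of the winner who is closest to the optimal candidate. Her distance to that candidate gives both an upper bound on the additional cost of the winner and a lower bound on the optimal cost. Both bounds hold wherever the two candidates are located, so the geometric case analysis disappears, and the theorem follows by comparing coefficients. The proof uses only the triangle inequality and averaging.

We add two complements. First, we verify that the bound is tight in the Euclidean plane, using the instances drawn in~\cite{PS19}. Second, we show that if empty approval sets are allowed, then each instance has a common radius for which the distortion is at most $3$. For the same radius, the analysis in~\cite{PS19} gave $\frac{11}{3}$.

\section{Preliminaries}

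\subsection{The Metric Model}

An \emph{instance} consists of a set $N$ of $n\geq 1$ voters, a finite nonempty set $C$ of candidates, and a pseudo-metric $d$ on $N\cup C$.

\subsection{Preference Representation}

An \emph{approval-based profile} is a function $A\colon N\to 2^C$, and voter $v$ \emph{approves} the candidates in $A(v)$. A \emph{winner} of AV is a candidate with the largest number of approvals. The \emph{profile with common radius} $r\geq 0$ is
\[
  A_r(v)=\{c\in C\colon d(v,c)\leq r\}.
\]

In~\cite{PS19} approval sets are nonempty, and $A$ is called \emph{globally consistent} if $c\in A(v)$ and $d(v',c')\leq d(v,c)$ imply $c'\in A(v')$. Such a profile equals $A_r$ for $r=\max\{d(v,c)\colon v\in N,\ c\in A(v)\}$. It therefore suffices to study the profiles $A_r$. Our upper bounds do not need the approval sets to be nonempty.

\subsection{Measuring the Quality of the Winner}

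The \emph{cost} of a candidate $c$ is his average distance to the voters,
\[
  \cost(c)=\frac1n\sum_{v\in N}d(v,c).
\]
We fix an \emph{optimal} candidate $c_o$, that is, one of minimum cost. The \emph{distortion} of a winner $c_w$ is $\cost(c_w)/\cost(c_o)$. A finite bound $K$ on the distortion means that $\cost(c_w)\leq K\cost(c_o)$, which also makes sense when $\cost(c_o)=0$. Our upper bounds hold for every winner, and hence for every tie-breaking rule.

\section{Distortion of Approval Voting}

We start with the parameter that governs the distortion.

\begin{definition}[\cite{PS19}]
A profile is \emph{$p$-efficient} if exactly $pn$ voters approve $c_o$.
\end{definition}

\begin{theorem}[Pierczy\'nski and Skowron]\label{thm:main}
For each instance and each $p$-efficient profile with a common radius, the distortion of every winner of AV is at most
\[
  f(p)=
  \begin{cases}
    +\infty & \text{for } p\in\{0,1\},\\
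    \frac{1-p}{p} & \text{for } p\in(0;\frac14],\\
    3 & \text{for } p\in[\frac14;\frac12],\\
    \frac{2-p}{1-p} & \text{for } p\in[\frac12;1).
  \end{cases}
\]
\end{theorem}

The intuition is as follows. Let $s$ be the distance from $c_o$ to the nearest supporter of the winner $c_w$. When $c_o$ is replaced by $c_w$, the supporters of $c_w$ lose at most $r-s$ each, and nobody loses more than $r+s$. So the loss can be much larger than $r$ only if $s$ is. But then all the supporters of $c_w$ are far from $c_o$, and the optimal cost is large as well.

Hard instances for this bound are drawn, without a proof, in Figure~2 of~\cite{PS19}. For completeness we give coordinates for them and check them. The instance for $p\in[\frac14;\frac12]$ uses the plane, as it does in that figure, and the other two lie on a line.

\begin{proposition}\label{prop:tight}
For each rational $p\in[0;1]$, the bound $f(p)$ cannot be decreased, even for instances in the Euclidean plane and profiles with nonempty approval sets.
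\end{proposition}

Finally, our proof of Theorem~\ref{thm:main} allows a voter at distance exactly $r$ from $c_o$ to be counted as far from $c_o$, although she approves him. This improves the constant $\frac{11}{3}$ from Proposition~3.5 of~\cite{PS19} with no further calculation.

\begin{proposition}\label{prop:radius}
For each instance there is an $r\geq 0$ such that every winner of AV for the profile $A_r$, which may contain empty approval sets, has distortion at most $3$.
\end{proposition}

We use the same radius as~\cite{PS19}, so empty approval sets can arise there too. No constant bound is possible without them. Indeed, on the real line put $c_o$ and $n-1$ voters at $0$, a candidate $c_w$ at $1$, and one voter at $2$. If all approval sets are nonempty, then $r\geq 1$, so everybody approves $c_w$. Thus $c_w$ is a winner with distortion $\frac n2$.

\section{Related Work}

Distortion goes back to Procaccia and Rosenschein~\cite{PR06}, and its metric variant to Anshelevich et al.~\cite{ABEPS18}, who showed that no deterministic ranking-based rule has distortion below $3$. This value was attained by Gkatzelis et al.~\cite{GHS20}, and later, with a simpler rule, by Kizilkaya and Kempe~\cite{KK22}.

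The closest work is that of Pierczy\'nski and Skowron~\cite{PS19}, and theirs is the only earlier proof of Theorem~\ref{thm:main} that we know of. The model, the theorem, the hard instances and the radius in Proposition~\ref{prop:radius} are due to them. Our argument starts from the same elementary facts as theirs. Moreover, their long calculation for $r\leq d(c_o,c_w)\leq 2r$ arrives at an expression that corresponds to our inequality~\eqref{eq:loss}, with $d(c_o,c_w)-r$ in place of $s$. What is new here is the choice of $s$, and the direct derivation of one pair of inequalities that covers all the cases. Their paper also studies the acceptability-based distortion of ranking-based rules, which we do not revisit.

Estimating the additional cost of the winner and the optimal cost separately is a standard technique. It appears in~\cite{ABEPS18}, and it underlies the biased metrics of Charikar and Ramakrishnan~\cite{CR22}. Kempe~\cite{Kem20} used linear programming duality to simplify distortion proofs for ranking-based rules.

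Other ways of forming approval sets have also been considered. Anshelevich et al.~\cite{AFJV23} let the radius of a voter be a fixed multiple of the distance to her favorite candidate. Frank and Peters~\cite{FP26} let the voters choose their approval sets using a plurality poll, and obtain distortion $2+\sqrt5$ by a fractional assignment between voters. In neither model is the radius common to all voters.

\section{Conclusion}

We have derived the distortion bound for Approval Voting with a common radius from two linear inequalities. The same inequalities show that, when empty approval sets are allowed, a suitable common radius always gives distortion at most~$3$. We do not know whether a better choice of the radius always gives a smaller constant. Proposition~\ref{prop:tight} does not settle this, since it considers only one radius for each instance.

\begin{thebibliography}{9}

\bibitem{ABEPS18}
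E.~Anshelevich, O.~Bhardwaj, E.~Elkind, J.~Postl, and P.~Skowron.
Approximating optimal social choice under metric preferences.
\emph{Artificial Intelligence}, 264:27--51, 2018.

\bibitem{AFJV23}
E.~Anshelevich, A.~Filos-Ratsikas, C.~Jerrett, and A.~A. Voudouris.
Improved metric distortion via threshold approvals.
arXiv:2305.14024, 2023.

\bibitem{CR22}
M.~Charikar and P.~Ramakrishnan.
Metric distortion bounds for randomized social choice.
In \emph{Proceedings of SODA}, 2022.

\bibitem{FP26}
F.~Frank and J.~Peters.
A constant metric distortion protocol for approval voting given plurality polls.
arXiv:2608.28340, 2026.

\bibitem{GHS20}
V.~Gkatzelis, D.~Halpern, and N.~Shah.
Resolving the optimal metric distortion conjecture.
In \emph{Proceedings of FOCS}, 2020.

\bibitem{Kem20}
D.~Kempe.
An analysis framework for metric voting based on LP duality.
In \emph{Proceedings of AAAI}, 2020.

\bibitem{KK22}
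F.~E. Kizilkaya and D.~Kempe.
Plurality Veto: A simple voting rule achieving optimal metric distortion.
In \emph{Proceedings of IJCAI}, 2022.

\bibitem{PS19}
G.~Pierczy\'nski and P.~Skowron.
Approval-based elections and distortion of voting rules.
In \emph{Proceedings of IJCAI}, pages 543--549, 2019.
Statement and figure numbers refer to the full version, arXiv:1901.06709.

\bibitem{PR06}
A.~D. Procaccia and J.~S. Rosenschein.
The distortion of cardinal preferences in voting.
In \emph{Proceedings of CIA}, pages 317--331, 2006.

\end{thebibliography}

\appendix
\section{Proofs Omitted from the Main Text}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{restated}{Theorem~\ref{thm:main}}
For each instance and each $p$-efficient profile with a common radius, the distortion of every winner of AV is at most $f(p)$.
\end{restated}

\begin{proof}
We may assume that $0<p<1$. Let $r$ be the radius, $c_w$ a winner, and $W$ the set of voters within distance $r$ of $c_w$. Since $c_o$ has $pn$ approvals and $c_w$ has no fewer,
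\begin{equation}\label{eq:facts}
  |W|\geq pn
  \qquad\text{and}\qquad
  |\{v\in N\colon d(v,c_o)\geq r\}|\geq(1-p)n. \tag{$*$}
\end{equation}
Let $s=\min_{v\in W}d(v,c_o)$ and $t=\max\{s-r,0\}$. The triangle inequality through a voter who attains the minimum gives $d(c_o,c_w)\leq r+s$.

The difference $d(v,c_w)-d(v,c_o)$ is therefore at most $r+s$ for every voter, and it is at most $r-s$ for $v\in W$. Averaging over the voters,
\begin{equation}\label{eq:loss}
  \cost(c_w)-\cost(c_o)\leq p(r-s)+(1-p)(r+s)=r+(1-2p)s.
\end{equation}
Next, write $d(v,c_o)=\min\{d(v,c_o),r\}+\max\{d(v,c_o)-r,0\}$. The first term equals $r$ for at least $(1-p)n$ voters, and the second is at least $t$ for $v\in W$. Averaging again,
\begin{equation}\label{eq:opt}
  \cost(c_o)\geq(1-p)r+pt.
\end{equation}

If $p\geq\frac12$, the right-hand side of~\eqref{eq:loss} is at most $r$, and $r\leq\frac{1}{1-p}\cost(c_o)$ by~\eqref{eq:opt}. If $p\leq\frac12$, then by $s\leq r+t$ and~\eqref{eq:opt} it is at most
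\[
  2(1-p)r+(1-2p)t\leq\max\Bigl\{2,\frac{1-2p}{p}\Bigr\}\cost(c_o).
\]
So the distortion is at most $\frac{2-p}{1-p}$ for $p\geq\frac12$, and at most $\max\{3,\frac{1-p}{p}\}$ for $p\leq\frac12$. In both ranges this is $f(p)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:tight}}

\begin{restated}{Proposition~\ref{prop:tight}}
For each rational $p\in[0;1]$, the bound $f(p)$ cannot be decreased, even for instances in the Euclidean plane and profiles with nonempty approval sets.
\end{restated}

\begin{proof}
Choose $n$ so that $n$ and $pn$ are even integers, and let $\epsilon>0$ be small. All limits are taken as $\epsilon\to0$.

\paragraph{Case $p\in[0;\frac14]$.}
Let $r=0$, and suppose first that $p>0$. On the line, put $c_o$ and $pn$ voters at $0$, and $c_w$ and $pn$ voters at $1$. Put the other voters at distinct nonzero points of $[-\epsilon;\epsilon]$, each together with a candidate of her own, so that in total $\frac{(1-p)n}{2}$ voters lie on each side of $0$. Then $0$ is a median, so $c_o$ is optimal. Each voter approves only the candidate at her own point, so the profile is $p$-efficient and $c_w$ is a winner. We have $\cost(c_o)\to p$ and $\cost(c_w)\to 1-p$.

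For $p=0$ use the same construction with no voter at $0$ and one voter at $1$. The distortion tends to $n-1$, which can be arbitrarily large.

\paragraph{Case $p\in[\frac14;\frac12]$.}
Let $r=1$. Put $c_o$ and $pn$ voters at $(0,0)$, another $pn$ voters at $(1+\epsilon,0)$, and $c_w$ at $(2+\epsilon,0)$. For each choice of sign, put $(\frac12-p)n$ voters at $(-1,\pm\epsilon)$ and a candidate $c_\pm$ at $(-1,\pm(1+\epsilon))$. The four groups approve only $c_o$, $c_w$, $c_+$ and $c_-$, respectively. As $\frac12-p\leq p$, candidate $c_w$ is a winner. We have
\[
  \cost(c_o)\to 1-p,
  \qquad
  \cost(c_w)\to 2p+p+3(1-2p)=3(1-p).
\]
Every candidate other than $c_o$ is at distance at least $1$ from all the voters. Hence $c_o$ is optimal and the profile is $p$-efficient.

\paragraph{Case $p\in[\frac12;1]$.}
Let $r=1$. On the line, put $c_o$ and $pn$ voters at $0$, $c_w$ at $1$, the other voters at $-1-\epsilon$, and a candidate $c_1$ at $-2-\epsilon$. The first group approves exactly $c_o$ and $c_w$, and the second only $c_1$, so $c_w$ is a winner. We have $\cost(c_o)=(1-p)(1+\epsilon)$, $\cost(c_w)=\cost(c_o)+1$ and $\cost(c_1)\geq1$. Hence $c_o$ is optimal and the profile is $p$-efficient. The distortion tends to $\frac{2-p}{1-p}$ for $p<1$, and is infinite for $p=1$.
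\end{proof}

\subsection{Proof of Proposition~\ref{prop:radius}}

\begin{restated}{Proposition~\ref{prop:radius}}
For each instance there is an $r\geq 0$ such that every winner of AV for the profile $A_r$, which may contain empty approval sets, has distortion at most $3$.
\end{restated}

\begin{proof}
Let $r$ be the $\lceil\frac n4\rceil$-th smallest of the $n$ distances $d(v,c_o)$. In $A_r$ candidate $c_o$ has at least $\frac n4$ approvals, and so does every winner. Moreover, fewer than $\frac n4$ voters satisfy $d(v,c_o)<r$. Thus~\eqref{eq:facts} holds with $p=\frac14$. The proof of Theorem~\ref{thm:main} used $p$-efficiency only to obtain~\eqref{eq:facts}, so the distortion is at most $f(\frac14)=3$.
\end{proof}

\end{document}
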